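# A Cube-Root Barrier for Rician Noise Removal with Plug-in Weighted Nuclear Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted nuclear norm model of Lu et al. for Rician noise removal computes its weights from the singular values of the noisy patch matrix. We show that this choice limits the worst-case accuracy. Consider nonnegative $m\times n$ matrices of rank at most $r$, with $m\le n$ and $m\to\infty$, and let the weights be any prescribed non-increasing function of the observed singular values. If $r\ge m^\alpha$ for a fixed $\alpha>0$, there is a matrix for which, with high probability, every fixed point of the algorithm has mean squared error at least $c\sigma^2(r/m)^{1/3}$. This includes every global minimizer. A weaker polynomial loss against the minimax rate occurs already at rank six. The lower bounds persist when the sign symmetry of the fidelity term is removed by clipping, and for global minimizers of that model constant weights attain the cube-root rate. For the clipped model and $r\log m\le m$, weights computed from the estimate itself, through global minimization with a logarithmic penalty, attain $C\sigma^2(r\log m/m)^{1/2}$. This is minimax up to the logarithm.

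**Key Words:** Rician noise removal, low rank, weighted nuclear norm, lower bound.

## 1 Introduction

Magnitude MRI images are commonly denoised by stacking similar patches into a matrix of low rank. Let $\mathcal M_r$ be the set of entrywise nonnegative $m\times n$ matrices of rank at most $r$, where $1\le r\le m\le n$. For $X\in\mathcal M_r$, the observation is
$$Y_{ij}=\sqrt{(X_{ij}+\sigma\eta_{ij})^2+(\sigma\eta'_{ij})^2},\tag{1}$$
where all $\eta_{ij},\eta'_{ij}$ are independent $N(0,1)$ variables. We measure the error of an estimate by $\operatorname{err}(\hat X)=\|\hat X-X\|_F^2/(mn\sigma^2)$.

Building on Gu et al. [8], Lu et al. [9] proposed the maximum a posteriori (MAP) model
$$\min_{V\in\mathbb R^{m\times n}} f(V)+\|V\|_{\omega,*},\qquad f(V)=\sum_{i,j}\left[\frac{V_{ij}^2}{2\sigma^2}-\log B_0\Big(\frac{V_{ij}Y_{ij}}{\sigma^2}\Big)\right].\tag{2}$$
Here $B_0(u)=\frac1\pi\int_0^\pi e^{u\cos\theta}d\theta$ and $\|V\|_{\omega,*}=\sum_i\omega_i\delta_i(V)$, with singular values $\delta_1\ge\delta_2\ge\cdots$ and weights $0\le\omega_1\le\dots\le\omega_m$. They studied the stationarity of the accumulation points of their algorithm, IWNNM, and assessed its accuracy by experiments. Their weights [9, (26)] are $\omega_i=\tilde C/(\delta_i(\tilde X)+\varepsilon)$, where $\tilde X$ is obtained by monotone thresholding of the singular values of $Y$. They therefore have the form
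$$\omega_i=w(\delta_i(Y)),\qquad w:[0,\infty)\to[0,\infty)\ \text{non-increasing}.\tag{3}$$
We call these *plug-in weights*. The function $w$ is deterministic, but it may depend on $m,n,r,\sigma$. We ask how much can be gained by choosing it optimally.

For additive Gaussian noise, constant weights already attain the minimax order $r/m$, see Donoho and Gavish [6]. Weights of the form (3) were analyzed for linear regression by Chen et al. [4]. Recently, Wang et al. [14] compared upper error bounds for constant, plug-in and iteratively updated weights under additive noise. For channels whose Fisher information vanishes at zero, as in (1), Mergny et al. [11] determined the critical signal size in a Bayesian rank-one problem. In our notation their scaling corresponds to squared entries of order $m^{-1/2}$. The closest lower bound in spirit is that of Zhang et al. [15], who showed that coordinate-separable penalties in sparse regression can have bad local minima. In our setting all fixed points will be bad.

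Our main result, Theorem 2.7, gives the following worst-case lower bounds for every rule (3).

- If $r\ge m^\alpha$, the error is at least $c(r/m)^{1/3}$.
- If $r\ge6$, it is at least $cm^{-5/11}$. As the fixed rank increases, the exponent tends to $-1/3$.

In comparison, the minimax order is $(r/m)^{1/2}$ up to a logarithm.

The proof uses two matrices that call for opposite weights. A dark matrix is lost if its singular values receive large weights. A bright matrix with a suitable pattern of zeros acquires, through the Rician bias on those zeros, many spurious singular values that are at least as large. Small weights on these let the noise through.

The paper is organized as follows. In section 2, we construct the two examples and prove the lower bound. In section 3, we show that the cube-root rate is exact for a clipped version of (2), and that updating the weights from the estimate overcomes it. Section 4 concludes.

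## 2 MAP model with plug-in weights

In this section, we first describe the fixed points and the fidelity term. We then give the two examples and combine them.

By scaling we take $\sigma=1$. We write $\|\cdot\|$ for the operator norm, $J$ for an all-ones matrix, and
$$\Delta=\hat X-X,\qquad \Lambda=\sqrt m+\sqrt n,\qquad\lambda_0=0.95\Lambda .$$
Singular values beyond the size of a matrix are zero. The phrase *with high probability* (w.h.p.) means with probability tending to one as $m\to\infty$, uniformly in everything except the fixed parameters $L,\alpha,d$ below. Positive constants $c,C$ may depend only on these parameters. Numbered constants are absolute.

### 2.1 Fixed points of the algorithm

The function $f$ is even in each entry. To show that our results do not come from this sign ambiguity, we also treat the *clipped* fidelity term
$$f^+(V)=\sum_{i,j}\Big[\tfrac12V_{ij}^2-h\big((V_{ij})_+Y_{ij}\big)\Big],\qquad h=\log B_0 .$$
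Everything in section 2 holds for both $f$ and $f^+$. Since $h$ is even and convex, both satisfy
$$f(V+T)\le f(V)+\langle\nabla f(V),T\rangle+\tfrac12\|T\|_F^2.\tag{4}$$

Fix $L\ge1$. We call $\hat X$ a *fixed point* if
$$\hat X\in\operatorname*{argmin}_V\ \langle\nabla f(\hat X),V-\hat X\rangle+\frac L2\|V-\hat X\|_F^2+\|V\|_{\omega,*}.\tag{5}$$
This is the update [9, (15)], and the property is preserved when $L$ increases. By (4), every global minimizer of (2) is a fixed point. So is every accumulation point of IWNNM, from any initialization, when $L$ bounds its step parameters. Indeed, successive differences tend to zero [9, proof of Theorem 2.6], so one may pass to the limit in the update. By (4), the step parameters have a bound independent of $Y,m,n$.

**Lemma 2.1.** *Let $\hat X$ be a fixed point and $R=-\nabla f(\hat X)$. Then*
$$\langle R,\hat X\rangle=\|\hat X\|_{\omega,*},\qquad \|R\|\le\omega_K+L\delta_K(\hat X)\quad(1\le K\le m).$$

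*Proof.* For the identity, put $V=s\hat X$ in (5) and differentiate at $s=1$.

Next let $Q=\hat X+R/L$. By von Neumann's trace inequality and its equality case, $\hat X$ and $Q$ have a simultaneous ordered SVD, with $\delta_i(\hat X)=(\delta_i(Q)-\omega_i/L)_+$. The singular values of $R$ are thus the numbers $\min\{L\delta_i(Q),\omega_i\}$. For $i\le K$ they are at most $\omega_K$. For $i>K$ they are at most $L\delta_K(Q)\le\omega_K+L\delta_K(\hat X)$. □

For $X\in\mathcal M_r$, Weyl's inequalities give $\delta_{i+r}(\Delta)\le\delta_i(\hat X)$ and $\delta_{i+r}(\hat X)\le\delta_i(\Delta)$. In particular,
$$\|\Delta\|_*\le\sqrt{2r}\,\|\Delta\|_F+\sum_{i>r}\delta_i(\hat X).\tag{6}$$

### 2.2 Estimates for the fidelity term

Put $G(u)=uh'(u)$ and $\varphi(x)=x^2/(1+x^2)$. The Lipschitz constant of $\varphi$ is $\kappa=3\sqrt3/8<0.65$. We need some Bessel ratio bounds of the type studied in [1].

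**Lemma 2.2.** *For $u\ge0$, we have $(u-1)_+\le G(u)\le u$, $G(u)\le u^2/2$ and $0\le G'(u)\le2$. For $x\in\mathbb R$ and $y\ge0$,*
$$G(xy)-x^2\le\varphi(x)\,(y^2/2-1).\tag{7}$$

*Proof.* The integral formula for $B_0$ gives $0<G(u)\le u$ for $u>0$, and Bessel's equation gives $uG'=u^2-G^2$. At a first point with $G(u)=u-1$ we would have $u>1$ and $G'(u)=2-1/u>1$, which is impossible. Hence $G\ge u-1$, and $G'=(u-G)(u+G)/u\in[0,2]$.

Let $b(u)=\sqrt{4+2u^2}-2\le u^2/2$. Then
$$ub'=\frac{b(b+4)}{b+2}\ge\frac{b(4-b)}2=u^2-b^2 .$$
Thus $(b-G)'\ge-\frac{b+G}{u}(b-G)$. The coefficient is bounded and $b(0)=G(0)$, so $G\le b$.

Finally, put $z=\sqrt{1+x^2y^2/2}$. Since $G$ is even and $2z\le z^2/(1+x^2)+1+x^2$,
$$G(xy)-x^2\le2z-2-x^2\le\frac{z^2}{1+x^2}-1,$$
which is (7). □

Each $Y_{ij}$ is a 1-Lipschitz function of a standard Gaussian vector. Writing $g(X_{ij})$ for its mean, we therefore have
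$$\mathbb E\,e^{s(Y_{ij}-g(X_{ij}))}\le e^{s^2/2}\qquad(s\in\mathbb R).\tag{8}$$
The function $g$ is smooth, even and convex. The Rician density $p_x(y)=ye^{-(x^2+y^2)/2}B_0(xy)$ gives $g(0)=\sqrt{\pi/2}$ and $g''(0)=g(0)/2$.

We use three published facts.

**(F1)** An $m\times n$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ [13, Theorem 4.4.5].

**(F2)** If the entries are independent $N(0,\beta_{ij}^2)$, the expected norm is at most $1.01(s_1+s_2)+C\max|\beta_{ij}|\sqrt{\log n}$. Here $s_1,s_2$ are the largest Euclidean norms of a row and of a column of $(\beta_{ij})$ [2, Theorem 3.1].

**(F3)** For independent uniform signs $\epsilon_k$, $b_k$-Lipschitz functions $a_k$, and any function $\Psi$, we have [10, Lemma 5]
$$\mathbb E\sup_z\Big[\sum_k\epsilon_ka_k(z_k)+\Psi(z)\Big]\le\mathbb E\sup_z\Big[\sum_k\epsilon_kb_kz_k+\Psi(z)\Big].$$

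**Lemma 2.3.** *Consider either of the following cases.*

*(i) The entries of $X$ lie in $[0,0.01]$, $\lambda=\lambda_0$, and $\xi_{ij}(z)=[\varphi(X_{ij}+z)-\varphi(X_{ij})]Y_{ij}^2/2$. Here $\varphi(x)$ may be replaced by $\varphi(x_+)$.*

*(ii) $X\ge0$, $\lambda=C_0\sqrt n$ with $C_0$ large enough, and $\xi_{ij}(z)=h((X_{ij}+z)_+Y_{ij})-h(X_{ij}Y_{ij})$.*

*Then w.h.p., simultaneously for all $T\in\mathbb R^{m\times n}$,*
$$\sum_{i,j}(\xi_{ij}-\mathbb E\xi_{ij})(T_{ij})\le\lambda\|T\|_*+\|T\|_F^2/n+1 .$$

*Proof.* Let $\bar Y$ be an independent copy of $Y$, with corresponding functions $\bar\xi_{ij}$. The difference $\xi_{ij}-\bar\xi_{ij}$ is $b_{ij}$-Lipschitz. In case (i) we may take $b_{ij}=\kappa|Y_{ij}^2-\bar Y_{ij}^2|/2$. In case (ii) we may take $b_{ij}=2|Y_{ij}-\bar Y_{ij}|$, because $\partial_xh(xy)=G(xy)/x$ and $0\le G'\le2$.

Let $M=(\epsilon_{ij}b_{ij})$. Let $S\ge0$ be the supremum over $T$ of the left-hand side minus $\lambda\|T\|_*+\|T\|_F^2/n$. Symmetrization, (F3) and $\|T\|_*\le\sqrt m\|T\|_F$ give
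$$\mathbb ES\le\mathbb E\sup_T\big[\langle M,T\rangle-\lambda\|T\|_*-\|T\|_F^2/n\big]\le\frac{mn}4\,\mathbb E(\|M\|-\lambda)_+^2 .$$
We have $\mathbb E\|M\|_F^4\le Cn^4$. By the Cauchy–Schwarz and Markov inequalities, it therefore suffices to prove $\mathbb P(\|M\|>\lambda)\le Ce^{-c\sqrt n}$. In case (ii) this follows from (F1).

In case (i), $M_{ij}$ has the law of $\kappa(Y_{ij}^2-\bar Y_{ij}^2)/2$. Factoring the differences of squares shows that this is the law of
$$\kappa\big[(\sqrt2X_{ij}+\gamma_1)\gamma_2+\gamma_3\gamma_4\big]$$
for independent standard normal $\gamma_1,\dots,\gamma_4$. Condition on $\gamma_1,\gamma_3$ at every entry. The entries are then independent $N(0,\kappa^2\beta_{ij}^2)$, where $\beta_{ij}^2=(\sqrt2X_{ij}+\gamma_1)^2+\gamma_3^2$ has mean less than $1.415^2$. By Gaussian concentration, outside an event of probability $Ce^{-c\sqrt n}$, the matrix $(\beta_{ij})$ satisfies
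$$s_1+s_2\le1.415\Lambda+2n^{1/4},\qquad\max|\beta_{ij}|\le2n^{1/4}.$$
Since $1.01\cdot1.415\,\kappa<0.93$, (F2) bounds the conditional mean of $\|M\|$ by $0.94\Lambda$ for large $n$. Conditionally, $\|M\|$ is a $2n^{1/4}$-Lipschitz function of a standard Gaussian matrix. A second use of concentration gives the required tail bound. □

It is essential below that $\lambda_0$ lies strictly below $\Lambda$, the spectral edge of Gaussian noise.

### 2.3 A dark example

We *enlarge* a $p\times p'$ matrix to size $a\times b$, with $a\ge p$ and $b\ge p'$, by repeating its rows, and its columns, as equally as possible. Each row then occurs between $a/(2p)$ and $2a/p$ times, and similarly for columns. Hence each singular value is multiplied by a factor between $\frac12\sqrt{ab/(pp')}$ and $2\sqrt{ab/(pp')}$. When $q$ is a power of two, $H_q$ denotes a Hadamard matrix of order $q$.

**Proposition 2.4.** *Let $r\ge4$ be a power of two, and let*
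$$(r/m)^{1/2}\le s\le(r/m)^{1/3}/25.\tag{9}$$
*There is $X\in\mathcal M_r$ for which the following statements hold w.h.p.*

*(i) $\delta_2(Y)\le C_1s\sqrt{mn/r}$.*

*(ii) For all weights with $\omega_{r/2}\ge\lambda_0$, every fixed point has $\operatorname{err}(\hat X)>s/1600$.*

*Proof.* Let $t=\sqrt s$. Condition (9) forces $t\le1/125$. Enlarge $H_r$ to an $m\times n$ matrix $H$, and set $X=t(J+H)/2$. This is an enlargement of an $r\times r$ matrix with entries in $\{0,t\}$, so $X\in\mathcal M_r$.

(i) The matrix $\mathbb EY$ is a multiple of $J$ plus $\frac12(g(t)-g(0))H$. We have $0\le g(t)-g(0)\le Cs$ and $\|H\|\le2\sqrt{mn/r}$. The claim follows from (F1), since $\sqrt n\le s\sqrt{mn/r}$.

(ii) Suppose that a fixed point has $\|\Delta\|_F\le t\sqrt{mn}/40$. Put $S=\sum_{i>r}\delta_i(\hat X)$. For $i<r$ we have $\delta_i(X)\ge\frac t2\delta_{i+1}(H)\ge\frac t4\sqrt{mn/r}$. Summing over $r/2\le i<r$ and using Mirsky's inequality, we get
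$$\|\hat X\|_{\omega,*}\ge\lambda_0\Big(\frac t8\sqrt{rmn}-\sqrt r\|\Delta\|_F+S\Big).\tag{10}$$

Let $\zeta_{ij}=(Y_{ij}^2-2-X_{ij}^2)/2$, which has mean zero and variance $1+X_{ij}^2\le2$. Lemma 2.1 and (7) give
$$\|\hat X\|_{\omega,*}\le\tfrac12\sum\varphi(\hat X_{ij})X_{ij}^2+\sum\varphi(X_{ij})\zeta_{ij}+\sum[\varphi(\hat X_{ij})-\varphi(X_{ij})]\zeta_{ij}.$$
For $f^+$ the same inequality holds with $\varphi(x_+)$, since a negative entry $x$ contributes $-x^2$ to $\langle R,\hat X\rangle$.

The first term is at most $t^2\|\hat X\|_F^2/2\le t^4mn$. The second is centered with variance at most $2t^4mn$, so it exceeds $t^4mn+n$ with probability at most $1/(2n)$. By Lemma 2.3(i) and (6), the third is w.h.p. at most $\lambda_0(\sqrt{2r}\|\Delta\|_F+S)+n$. Neither event depends on $\omega$ or $\hat X$.

On comparing with (10), the terms $\lambda_0S$ cancel. As $t^4\ge1/m$, we are left with
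$$0.95\sqrt n\,\Big(\frac18-\frac{1+\sqrt2}{40}\Big)t\sqrt{rmn}\le2t^4mn+2n\le4t^4mn .$$
Thus $t^3\ge\sqrt{r/m}/68$. But (9) gives $t^3\le\sqrt{r/m}/125$, a contradiction. □

### 2.4 A bright example

A *pattern of dimension $r_0$* is a nonnegative matrix $P$ whose rows, together with the all-ones row, span a space of dimension at most $r_0$. We write $Z_P$ for the indicator matrix of its zero entries.

**Proposition 2.5.** *There is $c_1>0$ with the following property. Let $P$ be a $p\times p'$ pattern of dimension $r_0$, with $p\le m/100$ and $p'\le n$. Let $K$ be an integer with $2r_0\le K\le c_1m$, and suppose $\delta_{2K}(Z_P)\ge\theta\sqrt{pp'}$ for some $\theta\ge0$. Then there is $X\in\mathcal M_{r_0}$ for which the following statements hold w.h.p.*

*(i) $\delta_K(Y)\ge\theta\sqrt{mn}/30-C_2\sqrt n$.*

*(ii) For all weights with $\omega_K\le\lambda_0$, every fixed point has $\operatorname{err}(\hat X)\ge cK/m$.*

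*Proof.* Enlarge $P$ to size $\lfloor m/100\rfloor\times n$, append $m'=m-\lfloor m/100\rfloor$ rows of ones, and multiply by a number $A\ge2n$. The result is $X\in\mathcal M_{r_0}$. Its zero indicator satisfies $\delta_{2K}(Z_X)\ge\theta\sqrt{mn}/30$.

Let $W_{ij}=\eta_{ij}$ where $X_{ij}>0$, and $W_{ij}=(\eta_{ij}^2+\eta_{ij}'^2)^{1/2}$ elsewhere. W.h.p. all noise variables have modulus at most $n$. On that event, $Y-X\to W$ uniformly as $A\to\infty$. Fix $A$ so large that $\|Y-X-W\|_F\le1$ there.

(i) We have $\mathbb EW=\sqrt{\pi/2}\,Z_X$. By Weyl's inequality and (F1),
$$\delta_K(Y)\ge\delta_{K+r_0}(Y-X)\ge\delta_{2K}(Z_X)-C_2\sqrt n .$$

(ii) Let $W'$ consist of the last $m'$ rows of $W$. It is a standard Gaussian matrix. For small enough $c_1$, w.h.p.
$$\delta_K(W')\ge0.99(\sqrt{m'}+\sqrt n)\ge0.98\Lambda.\tag{11}$$
Indeed, if $m'/n\le10^{-5}$, this follows from the standard bound $\delta_{m'}(W')\ge\sqrt n-\sqrt{m'}-n^{1/4}$. Otherwise it follows from the Marchenko–Pastur law, which gives positive mass to every neighborhood of its upper edge, and from compactness of the range $[10^{-5},1]$ of aspect ratios.

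We may assume $\operatorname{err}(\hat X)\le1$. Then $\hat X_{ij}\ge A-n\ge n$ on the last $m'$ rows. There $R_{ij}=G(\hat X_{ij}Y_{ij})/\hat X_{ij}-\hat X_{ij}$, which by Lemma 2.2 is within $1/n$ of $Y_{ij}-\hat X_{ij}$. On these rows, $R$ therefore differs from $W-\Delta$ by at most 2 in Frobenius norm. By (11) and Lemma 2.1,
$$0.98\Lambda\le\|R\|+\delta_K(\Delta)+2\le0.95\Lambda+L\delta_K(\hat X)+\delta_K(\Delta)+2 .$$
Both $\delta_K(\hat X)$ and $\delta_K(\Delta)$ are at most $\delta_{K-r_0}(\Delta)\le\sqrt{2/K}\,\|\Delta\|_F$. Hence $\|\Delta\|_F^2\ge cKn$. □

We next need patterns of small dimension whose zero indicators have many large singular values. The second one below is the usual grid configuration of incidence geometry, see Elekes [7] for the planar case.

**Lemma 2.6.** *(i) Let $j\ge2$, and let $q$ be a power of two. There is a $q^j\times q^j$ pattern of dimension $jq$ for which $Z_P$ has at least $(q-1)^j$ singular values $\ge(\sqrt q/2)^j$.*

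*(ii) Let $d\ge1$ and $q\ge2$ be integers, and $N=dq^2$. There is an $Nq^d\times2Nq^d$ pattern of dimension $(d+2)(d+3)/2$ for which $Z_P$ has at least $\frac N2(q/16)^d$ singular values $\ge(q/2)^{d/2}/\sqrt2$.*

*Proof.* (i) For $a,b\in\{1,\dots,q\}^j$, put $P_{ab}=\sum_{l=1}^j(1+H_q(a_l,b_l))$. Each row is a sum of functions of single coordinates of $b$, which gives the dimension. Moreover, $Z_P=((J-H_q)/2)^{\otimes j}$, and $\delta_{q-1}(J-H_q)\ge\delta_q(H_q)=\sqrt q$.

(ii) Index the rows by $(a,b)$ and the columns by $(u,v)$, where $a,u\in\{0,\dots,q-1\}^d$, $0\le b<N$ and $0\le v<2N$. Put
$$P_{(a,b),(u,v)}=(v-b-a\cdot u)^2.$$
Each row is a polynomial of degree at most two in $d+1$ variables, which gives the dimension.

For $0\le k<N$, let $e_k(v)=e^{2\pi\mathrm ikv/N}$ and $F_k=(e_k(au))_{0\le a,u<q}$. Since $0\le b+a\cdot u<2N$,
$$Z_P(z\otimes e_k)=(F_k^{\otimes d}z)\otimes e_k .\tag{12}$$
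Here $e_k$ has $2N$ coordinates on the left and $N$ on the right. On each side, different $k$ give orthogonal subspaces.

The average of $\operatorname{tr}[(F_kF_k^*)^2]$ over $k$ counts the solutions of $(a-a')(u-u')\equiv0\pmod N$ in $\{0,\dots,q-1\}^4$. The product has modulus less than $N$, so there are at most $2q^3$ solutions. Thus this trace is at most $4q^3$ for at least $N/2$ values of $k$.

Fix such a $k$. Since $\operatorname{tr}F_kF_k^*=q^2$, the eigenvalues of $F_kF_k^*$ that are at least $q/2$ have sum at least $q^2/2$. By the Cauchy–Schwarz inequality, there are at least $q/16$ of them. Taking tensor powers and using (12) completes the proof. □

### 2.5 The lower bound

**Theorem 2.7.** *Fix $L\ge1$, $\alpha\in(0,1]$ and an integer $d\ge1$. Use the fidelity term $f$ or $f^+$, and any plug-in rule (3). Then the following statements hold.*

*(i) If $r\ge m^\alpha$, there is $X\in\mathcal M_r$ such that w.h.p. every fixed point satisfies*
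$$\operatorname{err}(\hat X)\ge c\,(r/m)^{1/3}.$$

*(ii) If $r\ge(d+2)(d+3)/2$, there is $X\in\mathcal M_r$ such that w.h.p. every fixed point satisfies*
$$\operatorname{err}(\hat X)\ge c\,\big(r^{d+2}/m^{d+4}\big)^{1/(3d+8)}.$$
*In particular, the bound $c\,(r^3/m^5)^{1/11}$ holds for all $r\ge6$.*

*Proof.* Suppose we have a power of two $r'\in[4,r]$ and a number $s$ satisfying (9) with $r'$ in place of $r$. Suppose we also have a pattern as in Proposition 2.5 with
$$r_0\le r,\qquad K\ge csm,\qquad\theta\sqrt{r'}/s\ge30(C_1+C_2).\tag{13}$$
Put $\tau=C_1s\sqrt{mn/r'}$. W.h.p. the dark example has $\delta_2(Y)\le\tau$. Since $s\sqrt{mn/r'}\ge\sqrt n$, the bright example w.h.p. has $\delta_K(Y)\ge\tau$.

If $w(\tau)\ge\lambda_0$, then $\omega_{r'/2}\ge\omega_2\ge\lambda_0$ in the dark example. Otherwise $\omega_K\le\lambda_0$ in the bright example. In either case, one of the two matrices forces $\operatorname{err}(\hat X)\ge cs$. It remains to choose the parameters. Below, $a>0$ is a small constant and $m$ is large.

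(i) Let $r'$ be the largest power of two not exceeding $\min\{r,a^6m\}$, and let $s=a(r'/m)^{1/3}$. Then (9) holds, $r'\ge a^6r/2$, and $sm\ge\sqrt m$. Let $j=\lceil2/\alpha\rceil$, and let $q$ be the largest power of two with $q^j\le sm$. Use Lemma 2.6(i) with
$$K=\lfloor(q-1)^j/2\rfloor,\qquad\theta=2^{-j}q^{-j/2}.$$
We have $r_0=jq\le jm^{\alpha/2}\le r$. Also $K\ge\max\{2r_0,csm\}$, while $p,p',K\le am$. Finally, $\theta\sqrt{r'}/s\ge2^{-j}a^{-3/2}$. So all the requirements hold for small $a$.

(ii) The claimed rate is at most $(r/m)^{1/3}$. By (i) with $\alpha=1/6$, we may therefore assume $r\le m^{1/6}$. Let $r'$ be the largest power of two not exceeding $r$, and put
$$s=a\big(r'^{\,d+2}/m^{d+4}\big)^{1/(3d+8)},\qquad q=\lceil(sm)^{1/(d+2)}\rceil .$$
Condition (9) holds, because $s\le a(r'/m)^{1/3}$ and
$$s/\sqrt{r'/m}=a\big(m^d/r'^{\,d+4}\big)^{1/(6d+16)}\to\infty.$$
Use Lemma 2.6(ii) with $K=\lfloor\frac N4(q/16)^d\rfloor$. Then $p,p',K$ are all of order $sm$, which tends to infinity and is $o(m)$. We may take $\theta$ of order $q^{-(d+4)/2}$, so
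$$\theta\sqrt{r'}/s\ge c(d)\,a^{-(3d+8)/(2d+4)},$$
with $c(d)>0$ independent of $a$. Again (13) holds for small $a$. □

A weight vector chosen in advance need not have the form (3). The same examples show that no such vector attains the order $\sqrt{r/m}$ at all ranks.

**Corollary 2.8.** *For every deterministic vector $0\le\omega_1\le\dots\le\omega_m$, there are $r$ and $X\in\mathcal M_r$ such that w.h.p. every fixed point has $\operatorname{err}(\hat X)\ge c\,m^{1/14}\sqrt{r/m}$.*

*Proof.* Let $K$ be the largest power of two not exceeding $m^{4/7}$. If $\omega_K\le\lambda_0$, apply Proposition 2.5 with $P=(1)$, $\theta=0$ and $r=1$. Otherwise apply Proposition 2.4 with $r=2K$ and $s=(r/m)^{1/3}/25$. □

## 3 Sharpness and improved weights

In this section, we prove upper bounds for global minimizers with the fidelity term $f^+$. The objectives are coercive, so minimizers exist.

Let $\chi(z)=z^4/(1+z^2)$ and $D(T)=\sum\chi(T_{ij})$. The function $\chi$ is convex, both in $z$ and as a function of $z^2$. With $v=\operatorname{err}(\hat X)$, Jensen's inequality gives
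$$D(\Delta)\ge mn\,v^2/(1+v).\tag{14}$$

**Lemma 3.1.** *There is $c_0>0$ such that, for all deterministic $X\ge0$ and $T$,*
$$\mathbb E\exp\big(-\tfrac12[f^+(X+T)-f^+(X)]\big)\le e^{-c_0D(T)}.$$

*Proof.* By independence, it suffices to consider one entry $x\ge0$, moved to $x'$. If $x'\ge0$, the expectation equals $\int\sqrt{p_xp_{x'}}$. By the Cauchy–Schwarz inequality and (8),
$$\int\sqrt{p_xp_{x'}}\le\inf_s\big(\mathbb E_xe^{sY}\,\mathbb E_{x'}e^{-sY}\big)^{1/2}\le e^{-(g(x)-g(x'))^2/8}.$$
Convexity and $g''(0)>0$ give $|g(x)-g(x')|\ge g(|x-x'|)-g(0)\ge c\sqrt{\chi(x-x')}$.

If $x'<0$, the expectation equals $e^{-x'^2/4}\int\sqrt{p_xp_0}$. It then suffices to note that $\chi(x-x')\le16(\chi(x)+x'^2)$. □

Constant weights are of the form (3). The next theorem therefore shows that Theorem 2.7(i) has the exact order for $f^+$.

**Theorem 3.2.** *For every $X\in\mathcal M_r$, w.h.p. every global minimizer of $f^+(V)+C_0\sqrt n\,\|V\|_*$ satisfies $\operatorname{err}(\hat X)\le C(r/m)^{1/3}$.*

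*Proof.* Lemma 3.1 and Jensen's inequality give $\mathbb E[f^+(X+T)-f^+(X)]\ge2c_0D(T)$ for each $T$. Together with Lemma 2.3(ii) and the minimality of $\hat X$, this yields
$$2c_0D(\Delta)\le C_0\sqrt n\,\big(\|\Delta\|_*+\|X\|_*-\|\hat X\|_*\big)+\|\Delta\|_F^2/n+1 .$$
By (6) and Mirsky's inequality, the bracket is at most $3\sqrt r\|\Delta\|_F$. So (14) gives
$$\frac{2c_0v^2}{1+v}\le3C_0\sqrt{\frac{rv}m}+\frac{v+1}n .$$
If $v\ge1$ and $n$ is large, then $v\le Cr/m$. If $v\le1$, then $v\le C((r/m)^{1/3}+n^{-1/2})$. Either bound implies the claim. □

We now keep the inverse singular value formula of [8, 9], but evaluate it at the Rician estimate itself. The proof adapts the penalized likelihood argument of Barron et al. [3], with a spectral prior in the spirit of Dalalyan [5].

**Theorem 3.3.** *Let $\varepsilon=\sqrt{n/m}$, $\psi(\delta)=6n\log(1+\delta/\varepsilon)$ and $\Pi(V)=\sum_i\psi(\delta_i(V))$. Every global minimizer $\hat X$ of $f^++2\Pi$ also minimizes $f^++\|\cdot\|_{\omega,*}$ for the weights*
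$$\omega_i=\frac{12n}{\delta_i(\hat X)+\varepsilon}.$$
*If $X\in\mathcal M_r$ and $r\log m\le m$, then w.h.p. every such $\hat X$ satisfies $\operatorname{err}(\hat X)\le C\sqrt{r\log m/m}$.*

*Proof.* Concavity of $\psi$ gives $2\Pi(V)-2\Pi(\hat X)\le\|V\|_{\omega,*}-\|\hat X\|_{\omega,*}$. This proves the first claim.

Let $\mu$ be the probability density on $\mathbb R^{m\times n}$ proportional to $e^{-\Pi}$. The Jacobian of the SVD is bounded by a constant times $\prod_i(1+\delta_i)^{2n}$. Hence $\mu$ is well defined and has a finite fourth moment. It has mean zero by symmetry.

The vector field $T\mapsto TT^{\mathsf T}T$ has divergence $(m+n+1)\|T\|_F^2$. Integration by parts gives
$$(m+n+1)\,\mathbb E_\mu\|T\|_F^2=6n\,\mathbb E_\mu\sum_i\frac{\delta_i(T)^3}{\varepsilon+\delta_i(T)}\ge6n\,\mathbb E_\mu\big(\|T\|_F^2-\varepsilon\sqrt m\|T\|_F\big).$$
Since $m+n+1\le3n$, we obtain $\mathbb E_\mu\|T\|_F^2\le4\varepsilon^2m=4n$.

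Define
$$\Xi=\int\exp\Big(c_0D(T)-\tfrac12[f^+(X+T)-f^+(X)]\Big)\mu(T)\,dT .$$
By Lemma 3.1, $\mathbb E\Xi\le1$, so w.h.p. $\log\Xi\le n$. Rotfel'd's inequality [12] states that $\sum_i\psi(\delta_i(\cdot))$ is subadditive when $\psi$ is concave and increasing with $\psi(0)=0$. Hence $\mu(\Delta+T)\ge e^{-\Pi(\Delta)}\mu(T)$. Translate the integration variable by $\Delta$, and apply Jensen's inequality, the convexity of $D$, and (4). This gives
$$\log\Xi\ge-\Pi(\Delta)+c_0D(\Delta)-\tfrac12[f^+(\hat X)-f^+(X)]-n .$$
By minimality, $c_0D(\Delta)\le2n+\Pi(\Delta)+\Pi(X)-\Pi(\hat X)$.

Weyl's inequalities and the subadditivity of $\psi$ give
$$\Pi(\Delta)\le2r\psi(\|\Delta\|_F)+\sum_{i>r}\psi(\delta_i(\hat X)),\qquad\Pi(X)\le r\psi(\|\Delta\|_F)+\sum_{i\le r}\psi(\delta_i(\hat X)).$$
As $\|\Delta\|_F/\varepsilon=m\sqrt v$, it follows that $c_0D(\Delta)\le2n+18nr\log(1+m\sqrt v)$. By (14),
$$\frac{v^2}{1+v}\le C\,\frac{r\log m}m\,\big(1+\log(1+v)\big).$$
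Since $r\log m\le m$, this forces $v\le C$, and then $v^2\le Cr\log m/m$. □

This estimator does not use $r$. A standard testing argument shows that only the logarithm could be removed from its rate.

**Proposition 3.4.** *For large $m$, every $r\le m$ and every estimator, there is $X\in\mathcal M_r$ with $\mathbb P(\operatorname{err}(\hat X)\ge c\sqrt{r/m})\ge1/2$.*

*Proof.* By the Varshamov–Gilbert bound, there are at least $2^{rn/8}$ binary $r\times n$ matrices at mutual Hamming distance at least $rn/8$. Enlarge them to size $m\times n$ and multiply by $t=(r/(10m))^{1/4}$. The resulting matrices lie in $\mathcal M_r$ and have squared distances at least $t^2mn/16$.

Lemma 2.2 gives $h(u)\le u^2/4$, so $\operatorname{KL}(p_t\|p_0)=\mathbb E_th(tY)-t^2/2\le t^4/4$. Each hypothesis thus has divergence at most $rn/40$ from pure noise. Fano's inequality gives $\operatorname{err}(\hat X)\ge t^2/64$ with probability at least $1/2$ under one of them. □

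## 4 Conclusion

For polynomially growing rank, no prescribed non-increasing function of the observed singular values takes the weighted nuclear norm MAP model below the worst-case order $(r/m)^{1/3}$. The bound applies to every fixed point, so better initialization or exact optimization cannot avoid it. For the clipped model this order is exact, and weights taken from the estimate itself improve it to the minimax order up to a logarithm.

Our results are asymptotic and concern a single patch group. The bright example has a large dynamic range, and the lower bound does not cover rules that select $w$ itself from the data. The upper bounds are for global minimizers with $f^+$. We do not know whether a polynomial-time method attains the rate of Theorem 3.3 at all ranks.
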